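# Differentially Private Bayesian Optimization for All Pairs of Datasets at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Bayesian optimization, as introduced by Kusner, Gardner, Garnett and Weinberger, models the validation gain as a Gaussian process over both hyper-parameters and datasets. Its sensitivity bounds hold with high probability for any one pair of neighboring datasets. Differential privacy for the objective actually drawn requires all pairs at once, and we determine what this costs. Suppose datasets have $m$ records, and swapping one changes the gain by a Gaussian of standard deviation at most $\sigma$. For small $\sigma$ and $\epsilon$, and $m\ge\epsilon^{-2}$, the minimax error for releasing the best gain is $\Theta(\sigma\sqrt{\log m}/\epsilon^{3/2})$, whatever the hyper-parameter kernel. The familiar rate $1/\epsilon$ is therefore unattainable in general, even with approximate privacy and one-bit records. It returns when the dataset kernel depends only on the number of differing records. We also find, up to constants, the value of $\sigma$ at which private selection among independent hyper-parameters becomes impossible.

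## 1 Introduction

A hospital that tunes a model on patient records may want to publish the winning hyper-parameters and their validation gain. Kusner et al. (2015) protect the records by extending the Gaussian process (GP) of Bayesian optimization to the space of datasets. If the gains on two neighboring datasets are strongly correlated, they are close with high probability, and a little noise hides the difference.

The validation procedure, however, is fixed once, and an attacker may know it. She can look for a pair of neighbors whose gains are *not* close. Differential privacy must hold for that pair too, and there are exponentially many pairs to choose from.

We ask how much accuracy is lost when "for each pair, with high probability" is strengthened to "for all pairs". One might expect a logarithmic factor, but the loss is polynomial in $1/\epsilon$. Our contributions are these:

- We give a mechanism that is $\epsilon$-differentially private for every realization of the GP. Its error is $O(\sigma\sqrt{\log m}/\epsilon^{3/2})$, regardless of the number of possible records or hyper-parameters.
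- Our main result is a matching lower bound. It holds for $(\epsilon,\delta)$-privacy, even if privacy may fail on a small constant fraction of realizations.
- For selection among $|\Lambda|$ independent hyper-parameters, we show that the threshold between nearly optimal and nearly useless is $\sigma^2\asymp\epsilon^3/(\log^2|\Lambda|\,\log m)$.
- We show that the exponent $3/2$ persists for one-bit records, and drops to $1$ for kernels that depend only on distance.

The next section makes the question precise.

## 2 Background

Let $\mathcal X$ be a finite set of records, and let $\mathcal D$ be the family of its subsets of size $m\ge2$. The distance between datasets is $d(U,V)=|U\setminus V|$, and *neighbors* are at distance one. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $c,C$ are positive constants, universal unless stated otherwise.

**Bayesian optimization.** Each $V\in\mathcal D$ defines a gain $f_V$ on a finite set $\Lambda$ of hyper-parameters, with best value $v_V=\max_\lambda f_V(\lambda)$. We call $f=(f_V)_{V\in\mathcal D}$ the *table*.

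**Setting.** We use the multi-task model of Kusner et al., whose bounds involve the dataset kernel only through its value on neighbors.

**Assumption 1.** *The table is a centered GP with covariance $k_1(U,V)\,k_2(\lambda,\lambda')$. Both kernels have unit diagonal, and $2(1-k_1(V,V'))\le\sigma^2$ for all neighbors $V,V'$, where $\sigma>0$.*

The mean $w=\mathbb E v_V$ does not depend on $V$. When $k_2$ is the identity and $|\Lambda|\ge2$, standard facts on Gaussian maxima give $w\asymp\sqrt{\log|\Lambda|}$ and $\mathbb E|v_V-w|=O(1/w)$. We call $k_1$ a *distance kernel* if $k_1(U,V)$ is a function of $d(U,V)$.

### 2.1 Differential privacy

A mechanism $\mathcal A$ receives $V$, knows the kernels, and may read the whole table. This covers Bayesian optimization with any acquisition function, budget and observation noise.

**Definition 1.** *$\mathcal A$ is $(\epsilon,\delta)$-**private for the table** $f$ if, for all neighbors $V,V'$ and all events $E$,*
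$$\Pr[\mathcal A(V,f)\in E]\le e^\epsilon\Pr[\mathcal A(V',f)\in E]+\delta .$$
*Here $f$ is fixed, and the probability is over $\mathcal A$ alone. We omit $\delta$ when it is zero.*

This is the usual definition (Dwork et al., 2006). Accuracy is averaged over both $f$ and $\mathcal A$. The *error* of a released value $\tilde v$ is $\max_V\mathbb E|\tilde v-v_V|$. The *regret* of a released hyper-parameter $\tilde\lambda$ is $\max_V\mathbb E[v_V-f_V(\tilde\lambda)]$.

Kusner et al. use the fact that, for a fixed pair of neighbors, with probability at least $1-\delta$,
$$\|f_V-f_{V'}\|_\infty\le\sigma\sqrt{2\log(2|\Lambda|/\delta)}.\tag{1}$$
Laplace noise calibrated to (1) protects that pair with the same probability. We call this the *pairwise* guarantee. A union bound over all pairs adds a term of order $\sigma\sqrt{m\log|\mathcal X|}$. For a standardized average of independent per-record scores, $\sigma^2=2/m$, so this term does not shrink with more data.

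## 3 With privacy for every table

Fix an order on $\mathcal X$. For a set $S$ of at most $m$ records, let $\bar S\in\mathcal D$ be $S$ padded with the first records not in $S$. If $S\subseteq U$, then $d(\bar S,U)\le|U\setminus S|$. In this section $\epsilon\le1$.

> **Algorithm 1: Private release for an arbitrary table**
>
> **Input:** $V$; losses $\ell_U(y)\ge0$ for all $U\in\mathcal D$; $\epsilon$; $p>1$; $\alpha>0$.
>
> 1. Set $r=2p/\epsilon$.
> 2. For each $U$, set $s(U)=\max_{S\subseteq U}e^{-|U\setminus S|/r}\sup_y|\ell_{\bar S}(y)-\ell_U(y)|$.
> 3. Set $A_V(y)=\min_{U\in\mathcal D}e^{d(U,V)/r}\big(\alpha+s(U)+\ell_U(y)\big)$.
>
> **Return:** $y$ drawn with density proportional to $A_V(y)^{-p}$.

For hyper-parameters we take $y\in\Lambda$, $\ell_U(y)=v_U-f_U(y)$ and $p=1+\log|\Lambda|$, where $|\Lambda|\ge2$. For the gain we take $y\in\mathbb R$, $\ell_U(y)=|y-v_U|$ and $p=3$. The parameter $\alpha$ will not depend on $V$.

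We first bound the sensitivity of $\log A_V$ and deduce privacy. The GP assumption enters only afterwards, in the accuracy bounds.

**Global sensitivity.** Write $\kappa=1+s(V)/\alpha$.

**Lemma 1.** *For every table, every $y$ and all neighbors $V,V'$, we have $|\log A_V(y)-\log A_{V'}(y)|\le1/r$ and*
$$\frac{\alpha+\ell_V(y)}{\kappa}\le A_V(y)\le\kappa\alpha+\ell_V(y).\tag{2}$$

*Proof.* The first claim is the triangle inequality for $d$. Taking $U=V$ gives the upper bound in (2). For the lower bound, fix $U$ and compare both losses with $\ell_{\bar S}$, where $S=U\cap V$. Since $|U\setminus S|=|V\setminus S|=d(U,V)$,
$$\alpha+\ell_V(y)\le\alpha+\ell_U(y)+e^{d(U,V)/r}\big(s(U)+s(V)\big)\le\kappa\,e^{d(U,V)/r}\big(\alpha+s(U)+\ell_U(y)\big).\qquad\blacksquare$$

**Corollary 1.** *Both versions of Algorithm 1 are $\epsilon$-private for every table.*

*Proof.* By (2) the normalizing constant is finite. Between neighbors, it and $A_V(y)^{-p}$ each change by a factor of at most $e^{p/r}=e^{\epsilon/2}$. ∎

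**Lemma 2.** *Under Assumption 1, both versions satisfy $\|s(V)\|_{L_5}\le C\sigma r^{3/2}\sqrt{\log m}$ for every $V$. For distance kernels, $r^{3/2}$ may be replaced by $r$.*

*Proof.* Let $\tau(j)$ be the largest value of $\sqrt{2(1-k_1(U,V))}$ over pairs with $d(U,V)\le j$. The triangle inequality in $L_2$ gives $\tau(j)\le\sigma j$.

For distance kernels we use Enflo's inequality (1969): for any map from $\{0,1\}^j$ to a Hilbert space, the mean squared length of a diagonal is at most $j$ times that of an edge. Two datasets at distance $j$ are opposite corners of a cube generated by $j$ swaps. Hence $\tau(j)\le\sigma\sqrt j$.

Next we bound the increments of $v$ by the Maurey–Pisier rotation argument (Pisier, 1986). Write $k_1(U,V)=\cos\vartheta$ with $\vartheta\in[0,\pi]$, so that $\vartheta\le\frac\pi2\tau(d(U,V))$. Let $x,x'$ be independent draws from $\mathcal{GP}(0,k_2)$ and put $x_\theta=x\cos\theta+x'\sin\theta$. Then $(f_V,f_U)$ has the law of $(x_0,x_\vartheta)$.

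For almost every $\theta$, the derivative of $\max_\lambda x_\theta(\lambda)$ is $\dot x_\theta(\lambda_\theta)$, where $\lambda_\theta$ is the first maximizer of $x_\theta$. This variable is standard normal, because $\dot x_\theta$ is an independent copy of $x_\theta$. Minkowski's inequality gives
$$\|v_U-v_V\|_{L_q}\le\tfrac\pi2\,\tau(d(U,V))\sqrt q\qquad(q\ge1).\tag{3}$$
The same bound holds for each Gaussian $f_U(\lambda)-f_V(\lambda)$.

For the gain, $\sup_y|\ell_U(y)-\ell_V(y)|=|v_U-v_V|$. For hyper-parameters this supremum is at most $2\max_\lambda|f_U(\lambda)-f_V(\lambda)|$, and $|\Lambda|\le e^r$.

If $M$ variables each have $L_q$ norm at most $b\sqrt q$ for all $q\ge1$, their largest absolute value has $L_5$ norm at most $eb\sqrt{5+\log M}$; take $q=5+\log M$. Group the proper subsets $S$ of $V$ by $k=\lceil|V\setminus S|/r\rceil$. Group $k$ has at most $(m+1)^{kr}$ members, so
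$$\|s(V)\|_{L_5}\le C\sum_{k\ge1}e^{1-k}\,\tau(kr)\sqrt{kr\log m}.$$
Both claims follow. ∎

We set $\alpha$ equal to the applicable bound in Lemma 2, so that $\|\kappa\|_{L_5}\le2$.

### 3.1 Private near-maximum hyper-parameters

**Theorem 1.** *Under Assumption 1, Algorithm 1 has regret at most $C\sigma\sqrt{\log m}\,(\log|\Lambda|/\epsilon)^{3/2}$. For distance kernels the exponent $3/2$ may be replaced by $1$.*

*Proof.* Fix the table. Hölder's inequality and the upper bound in (2) give
$$\mathbb E A_V(\tilde\lambda)=\frac{\sum_\lambda A_V(\lambda)^{1-p}}{\sum_\lambda A_V(\lambda)^{-p}}\le|\Lambda|^{1/p}\Big(\sum_\lambda A_V(\lambda)^{-p}\Big)^{-1/p}\le e\min_\lambda A_V(\lambda)\le e\kappa\alpha .$$
The lower bound in (2) gives $\mathbb E\ell_V(\tilde\lambda)\le e\kappa^2\alpha$. Its average over tables is at most $4e\alpha$. ∎

### 3.2 Private near-maximum validation gain

**Theorem 2.** *Under Assumption 1, Algorithm 1 has error at most $C\sigma\sqrt{\log m}/\epsilon^{3/2}$. For distance kernels the exponent $3/2$ may be replaced by $1$.*

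*Proof.* Fix the table. By (2),
$$\mathbb E|\tilde v-v_V|\le\frac{\kappa^3\int_{\mathbb R}|y|(\alpha+|y|)^{-3}\,dy}{\int_{\mathbb R}(\kappa\alpha+|y|)^{-3}\,dy}=\frac{\kappa^3/\alpha}{(\kappa\alpha)^{-2}}=\kappa^5\alpha .$$
Its average over tables is at most $32\alpha$. ∎

## 4 Without structure on the dataset kernel

The factor $r^{3/2}$ in Lemma 2 comes from two crude estimates. Increments may grow linearly with distance, and about $m^r$ subsets may behave independently. We now show that both can happen together.

A few irregular datasets would not suffice, because a mechanism could sacrifice them. We need a distribution on datasets, fixed before the table is drawn, in which a few swaps lead from typical datasets to other typical datasets with very different gains. We first embed a grid in $\mathcal D$, then build a kernel on it, and finally derive the two lower bounds.

### 4.1 A grid inside the space of datasets

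**Definition 2.** *An $(n,K,t)$-**lift** is a family of distributions $\nu_z$ on $\mathcal D$, indexed by $z\in[K]^n$, such that:*

1. *if $\|z-z'\|_\infty\le1$, then $\nu_z$ and $\nu_{z'}$ can be coupled so that $d(V,V')\le t$ always;*
2. *any $V\in\operatorname{supp}\nu_z$ and $V'\in\operatorname{supp}\nu_{z'}$ satisfy $d(V,V')\ge\frac t2\|z-z'\|_\infty$.*

Thus a dataset stores $n$ counters. Moving all of them by one step costs only $t$ swaps, yet moving any one of them by $k$ steps costs at least $kt/2$. The next lemma lets $n$ be of order $t\log m$.

**Lemma 3.** *If $4\cdot3^n\le(m/(4Kt))^{t/2}$, then an $(n,K,t)$-lift exists for some finite $\mathcal X$.*

*Proof.* Join two points of $[K]^n$ when their $\ell_\infty$ distance is one. This graph has degree less than $\Delta=3^n$. We first give every edge $t$ labels from $[m]$, so that each simple path with $k\le K$ edges carries at least $kt/2$ distinct labels.

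Draw all labels independently and uniformly. Along such a path, each draw repeats an earlier one with conditional probability at most $Kt/m$. The path therefore fails with probability at most
$$2^{kt}(Kt/m)^{kt/2}\le(4\Delta)^{-k}.$$
By the Lovász local lemma, it suffices to find weights $y_P\in(0,1)$ such that each path $P$ fails with probability at most $y_P\prod_{P'}(1-y_{P'})$. The product is over the other paths sharing an edge with $P$.

Take $y_P=(3\Delta)^{-k}$ for paths with $k$ edges. An edge lies on at most $k\Delta^{k-1}$ such paths, so the total weight through an edge is at most $\sum_k k3^{-k}/\Delta\le1/4$. Hence
$$y_P\prod_{P'}(1-y_{P'})\ge(3\Delta)^{-k}(3/4)^k=(4\Delta)^{-k},$$
and a good labeling exists.

Let $E_j$ be the set of edges carrying label $j$, and let $\mathcal X=\{(j,F):j\in[m],\,F\subseteq E_j\}$. An edge set $x$ defines the dataset
$$V(x)=\{(j,\,x\cap E_j):j\in[m]\}.$$
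Fix a vertex $o$. Let $\mathcal S_z$ consist of the edge sets whose set of odd-degree vertices is $\{o\}\triangle\{z\}$. It is nonempty because the graph is connected. Let $\nu_z$ be the law of $V(x)$ for uniform $x\in\mathcal S_z$.

For adjacent $z,z'$, toggling the edge $zz'$ is a bijection $\mathcal S_z\to\mathcal S_{z'}$ that changes at most $t$ records. This proves property 1.

Now let $x\in\mathcal S_z$ and $x'\in\mathcal S_{z'}$, with $k=\|z-z'\|_\infty\ge1$. The odd-degree vertices of $x\triangle x'$ are exactly $z$ and $z'$, so $x\triangle x'$ contains a simple path between them. This path has at least $k$ edges, and its first $k$ edges carry at least $kt/2$ distinct labels. For each such label $j$ we have $x\cap E_j\ne x'\cap E_j$. This proves property 2. ∎

### 4.2 A feature map that private mechanisms cannot follow

**Lemma 4.** *For each $\eta\in(0,1]$ there are $\epsilon_0,C>0$ with the following property. Let $N\ge2$, $L=\log N$, $\epsilon\le\epsilon_0$, $\delta\le\epsilon/N$ and $m\ge(L/\epsilon)^2$. There exist $\mathcal X$, a distribution $\mu$ on $\mathcal D$, and a map $\phi$ from $\mathcal D$ to a Euclidean unit sphere, such that:*

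*(a) Neighbors satisfy $\|\phi(V)-\phi(V')\|\le\sigma_*:=C\epsilon^{3/2}/(L\sqrt{\log m})$.*

*(b) Let $g_1,\dots,g_N$ be standard Gaussian vectors, with any joint law. Let $\mathcal A$ be a randomized map $\mathcal D\to[N]$, drawn jointly with them, that is $(\epsilon,\delta)$-private with probability at least $1-\epsilon_0$. Then, for an independent $V\sim\mu$,*
$$\mathbb E\langle g_{\mathcal A(V)},\phi(V)\rangle\le\eta\sqrt L .$$

*Proof.* **Parameters.** Choose $B\ge1$ so that a standard normal $G$ satisfies $\mathbb E\cosh(G\mathbf 1_{|G|>B})\le1+\eta^2/36$. Put
$$\beta=\frac{\eta\sqrt L}{9B},\qquad t=\Big\lfloor\frac{\beta^2}{\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac{t\log m}{20}\Big\rfloor,\qquad K=\Big\lfloor\frac{\sqrt n}{3\beta}\Big\rfloor .$$
For small $\epsilon_0$, each floor loses at most a factor of two, $n\ge36L/\eta^2$, $K\ge2$, and $m$ is as large as we need.

We have $t\le\sqrt m$, $K\le\sqrt{(\log m)/\epsilon}$ and $1/\epsilon\le2\sqrt m$. Hence $4Kt\le6m^{3/4}\sqrt{\log m}\le m^{4/5}$. Also $4\cdot3^n\le4m^{0.055t}\le m^{t/10}$. So Lemma 3 provides a lift.

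**The map.** By property 2, the supports of the $\nu_z$ are disjoint, and $z_i$ is a $(2/t)$-Lipschitz function on their union. Extend it to $\mathcal D$ by
$$u_i(V)=\min_U\{z_i(U)+2d(U,V)/t\},$$
where $U$ ranges over that union. This preserves the Lipschitz constant. Define the unit vector
$$\phi(V)=\frac1{\sqrt n}\Big(\cos\frac{2\pi u_i(V)}K,\ \sin\frac{2\pi u_i(V)}K\Big)_{i\in[n]}\in\mathbb R^{2n}.$$
Between neighbors it moves by at most $4\pi/(Kt)\le C\beta/(t^{3/2}\sqrt{\log m})$, which gives (a).

Let $\mu$ draw $z$ uniformly and then $V\sim\nu_z$. For $b\in[-1,1]^{2n}$, the variable $\langle b,\phi(V)\rangle$ is a sum of $n$ independent centered terms, one for each $z_i$. Each term has absolute value at most $\sqrt{2/n}$. Hoeffding's lemma gives
$$\mathbb E_\mu e^{\theta\langle b,\phi(V)\rangle}\le e^{\theta^2}\qquad(\theta\in\mathbb R).\tag{4}$$

**Tilting costs only $t$ swaps.** Let $\mu_b$ have density proportional to $e^{\beta\langle b,\phi\rangle}$ with respect to $\mu$. Under $\mu_b$ the $z_i$ remain independent, and $V\sim\nu_z$ given $z$. Each value of $z_i$ has probability at least
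$$e^{-3\beta/\sqrt n}/K\ge(1-1/K)/K.$$
So the distribution function of $z_i$ is within $1/K$ of the uniform one, and the quantile coupling moves $z_i$ by at most one step. By property 1, $\mu_b$ and $\mu$ can be coupled within distance $t$. Applying Definition 1 up to $t$ times shows that any private $\mathcal A$ satisfies
$$\Pr\nolimits_{\mu_b}[\mathcal A(V)=\lambda]\le e^{\epsilon t}\big(\Pr\nolimits_\mu[\mathcal A(V)=\lambda]+t\delta\big).\tag{5}$$

**Bounded coordinates.** Write $g_\lambda=Bb_\lambda+g'_\lambda$, where $g'_\lambda$ keeps the coordinates exceeding $B$ in absolute value. Then $b_\lambda\in[-1,1]^{2n}$. Condition on the Gaussian vectors and on $\mathcal A$. If $\mathcal A$ is private, (4) and (5) give
$$\mathbb E_\mu e^{\beta\langle b_{\mathcal A(V)},\phi(V)\rangle}\le e^{\beta^2}\sum_\lambda\Pr\nolimits_{\mu_{b_\lambda}}[\mathcal A(V)=\lambda]\le e^{\beta^2+\epsilon t}(1+Nt\delta)\le e^{3\beta^2}.$$
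By Jensen's inequality, $\mathbb E_\mu\langle b_{\mathcal A(V)},\phi(V)\rangle\le3\beta$. If $\mathcal A$ is not private, we use instead $\mathbb E_\mu\max_\lambda\langle b_\lambda,\phi(V)\rangle\le2\sqrt L$, which follows from (4) with $\theta=\sqrt L$.

**Large coordinates.** Fix $V$ and put $\theta=6\sqrt L/\eta\le\sqrt n$. The coordinates of $\theta\phi(V)$ lie in $[-1,1]$. For $|a|\le1$ we have $\cosh(ax)-1\le a^2(\cosh x-1)$. The coordinates of $g'_\lambda$ are independent and symmetric, so
$$\mathbb E e^{\theta\langle g'_\lambda,\phi(V)\rangle}\le e^{\theta^2\eta^2/36}=e^L.$$
Hence $\mathbb E\max_\lambda\langle g'_\lambda,\phi(V)\rangle\le2L/\theta=\eta\sqrt L/3$.

In total, the expectation in (b) is at most $3B\beta+2B\epsilon_0\sqrt L+\eta\sqrt L/3$. This is at most $\eta\sqrt L$ once $\epsilon_0\le\eta/(6B)$. ∎

### 4.3 Limits on private hyper-parameters

**Theorem 3.** *For each $\eta\in(0,1)$ there are $\epsilon_0,C>0$ such that the following holds. Let $k_2$ be the identity, $|\Lambda|\ge2$ and $L=\log|\Lambda|$. Suppose $\epsilon\le\epsilon_0$, $\delta\le\epsilon/|\Lambda|$, $m\ge(L/\epsilon)^2$ and*
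$$\sigma^2\ge\frac{C\epsilon^3}{L^2\log m}.$$
*Then there are $\mathcal X$ and $k_1$ satisfying Assumption 1 for which every mechanism that is $(\epsilon,\delta)$-private for a set of tables of probability at least $1-\epsilon_0$ has regret at least $(1-\eta)w$.*

*Proof.* Let $c_0\in(0,1]$ be a universal constant with $w\ge c_0\sqrt L$. Apply Lemma 4 with $N=|\Lambda|$ and with $c_0\eta$ in place of $\eta$. Set $f_V(\lambda)=\langle g_\lambda,\phi(V)\rangle$ for independent $g_\lambda$. Then $k_1(U,V)=\langle\phi(U),\phi(V)\rangle$ satisfies Assumption 1 by (a). By (b), $\mathbb Ef_V(\tilde\lambda)\le\eta w$ on average over $V\sim\mu$, and hence for some $V$. ∎

Ignoring the data gives regret exactly $w$. Conversely, Theorem 1 gives regret at most $\eta w$ when $\sigma^2\le c\eta^2\epsilon^3/(L^2\log m)$. The threshold is thus determined up to constants.

### 4.4 Limits on private validation gain

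**Theorem 4.** *There are universal $\epsilon_0,c>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $\delta\le\epsilon/2$ and $m\ge(1/\epsilon)^2$, and let $\sigma$, $\Lambda$ and the unit-diagonal kernel $k_2$ be arbitrary. Then there are $\mathcal X$ and $k_1$ satisfying Assumption 1 for which every mechanism that is $(\epsilon,\delta)$-private for a set of tables of probability at least $1-\epsilon_0$ has error at least*
$$c\min\Big\{\frac{\sigma\sqrt{\log m}}{\epsilon^{3/2}},\ \frac1{1+w}\Big\}.$$

*Proof.* Apply Lemma 4 with $N=2$ and $\eta=1/2$, and put $R=\min\{\sigma/\sigma_*,\,1/(10(1+w))\}$. Let $g_0$ and the $2n$ coordinates of $g$ be independent draws from $\mathcal{GP}(0,k_2)$. Set
$$f_V(\lambda)=\sqrt{1-R^2}\,g_0(\lambda)+R\langle g(\lambda),\phi(V)\rangle .$$
The dataset kernel is $1-R^2+R^2\langle\phi(U),\phi(V)\rangle$, which satisfies Assumption 1. Draw $V\sim\mu$.

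Let $\lambda_0$ be the first maximizer of $g_0$. The difference $v_V-f_V(\lambda_0)$ is nonnegative, with mean
$$w\big(1-\sqrt{1-R^2}\big)\le wR^2\le R/10.\tag{6}$$
Put
$$F=\langle g(\lambda_0),\phi(V)\rangle,\qquad Y=\big(\tilde v-\sqrt{1-R^2}\,g_0(\lambda_0)\big)/R,$$
so that $\tilde v-f_V(\lambda_0)=R(Y-F)$.

For fixed $g_0$ and $g$, the sign of $Y$ is a post-processing of $\tilde v$; take $\operatorname{sign}0=1$. It selects one of the two standard Gaussian vectors $\pm g(\lambda_0)$. Part (b) gives $\mathbb E[F\operatorname{sign}Y]\le\frac12\sqrt{\log2}$. Since $F$ is standard normal and $|F|-F\operatorname{sign}Y\le2|Y-F|$,
$$\mathbb E|Y-F|\ge\tfrac12\Big(\sqrt{2/\pi}-\tfrac12\sqrt{\log2}\Big)\ge0.19 .$$
Together with (6), this yields $\mathbb E|\tilde v-v_V|\ge0.09R$. ∎

The second term in the minimum cannot be removed. For independent hyper-parameters, the constant output $w$ has error $O(1/(1+w))$.

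## 5 Without large records

The records in Lemma 3 are very long. We now replace that lemma by an algebraic construction in which each of $m$ people holds one bit. So $\mathcal X=[m]\times\{0,1\}$, and a bit string $x$ stands for the dataset $\{(j,x_j):j\in[m]\}$.

**Lemma 5.** *Let $h\ge1$ be an integer and $J=\lceil K^{1/h}\rceil$. If $t\ge4hJn$ and $m\ge(4t)^{h+2}$, then an $(n,K,t)$-lift exists with one-bit records.*

*Proof.* Take a field $\mathbb F$ of characteristic two and size $q\in[2t,4t)$. Fix distinct elements $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_t$. For $a\in\mathbb F^h$ let
$$\chi(a)=\bigotimes_{l=1}^h(1,a_l,\dots,a_l^{J-1})^\top,\qquad H(a)=\chi(a)\chi(a)^\top .$$
Tensor powers of an invertible Vandermonde matrix are invertible. So there are points $a^{(1)},\dots,a^{(K)}$ whose vectors $\chi(a^{(l)})$ are linearly independent. Put $T_k=\sum_{l<k}H(a^{(l)})$. Then $T_k-T_{k'}$ has rank $|k-k'|$.

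Index $tq^{h+1}\le m$ of the bits by triples $(j,c,a)\in[t]\times\mathbb F\times\mathbb F^h$, and fix the others to zero. Define
$$M_j(x)=\sum_{c,a}x_{j,c,a}\,cH(a).$$
Let $\mathcal S_z$ consist of the strings $x$ for which some matrix polynomial $P$ of degree at most $t/2$ satisfies $P(\zeta_j)=M_j(x)$ for all $j$ and $P(\xi_i)=T_{z_i}$ for all $i$. Let $\nu_z$ be uniform on $\mathcal S_z$.

Suppose $\|z-z'\|_\infty\le1$. Each $T_{z'_i}-T_{z_i}$ has the form $cH(a)$ with $c\in\{0,1\}$. Interpolate these values of $c$ and $a$ at the points $\xi_i$ by polynomials $c(X)$ and $a(X)$ of degree less than $n$. Then $Q(X)=c(X)H(a(X))$ has degree at most $2hJn\le t/2$.

Flipping the $t$ bits $(j,c(\zeta_j),a(\zeta_j))$ adds $Q(\zeta_j)$ to each $M_j$. In characteristic two, this operation exchanges $\mathcal S_z$ and $\mathcal S_{z'}$. Since $0\in\mathcal S_{(1,\dots,1)}$, all the sets $\mathcal S_z$ are nonempty, and property 1 holds.

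Now take $x\in\mathcal S_z$ and $x'\in\mathcal S_{z'}$, with polynomials $P,P'$, and let $k=\|z-z'\|_\infty\ge1$. At some $\xi_i$ the matrix $P-P'$ has rank $k$. So one of its $k\times k$ minors is a nonzero polynomial, of degree at most $kt/2$.

Suppose $x$ and $x'$ differ in $e_j$ bits with first index $j$. Then $(P-P')(\zeta_j)$ has rank at most $e_j$. After constant invertible row operations on the chosen submatrix, at least $k-e_j$ of its rows are divisible by $X-\zeta_j$. So the minor vanishes at $\zeta_j$ to order at least $k-e_j$. Counting roots gives $\sum_j(k-e_j)\le kt/2$, that is, $\sum_je_j\ge kt/2$. This is property 2. ∎

**Theorem 5.** *Let $h$ be an integer with $1\le h\le\log(1/\epsilon)$, and put $\gamma=\epsilon^{1/(2h)}/h$. Theorems 3 and 4 hold for one-bit records with $\gamma$ in place of $\log m$, provided the exponent $2$ in their conditions on $m$ is replaced by $h+2$.*

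*Proof.* In the proof of Lemma 4, take $n=\lfloor t\gamma/8\rfloor$. Since $\gamma/\epsilon\ge\epsilon^{-1/2}/\log(1/\epsilon)$, we still have $n\ge36L/\eta^2$ and $K\ge2$ for small $\epsilon_0$. Now $K\le\epsilon^{-1/2}$, so $J\le2\epsilon^{-1/(2h)}$ and $4hJn\le t$. Also $4t\le L/\epsilon$. Hence Lemma 5 can replace Lemma 3. The bound in (a) becomes $4\pi/(Kt)\le C\epsilon^{3/2}/(L\sqrt\gamma)$, and the rest is unchanged. ∎

For fixed $h$, datasets of size polynomial in $1/\epsilon$ force the exponent $3/2-1/(4h)$. For $h=\lfloor\log(1/\epsilon)\rfloor$ and small $\sigma$, the error is $\Omega\big(\sigma\epsilon^{-3/2}/\sqrt{\log(1/\epsilon)}\big)$.

## 6 Results

The table collects the errors for releasing the best gain. It assumes $\epsilon\le\epsilon_0$, $m\ge\epsilon^{-2}$ and $\sigma\sqrt{\log m}/\epsilon^{3/2}\le1/(1+w)$, and it applies to every $k_2$.

| Guarantee | Dataset kernels | Error |
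|---|---|---|
| Pairwise, from (1) | all | $O\big(\sigma\sqrt{\log(2\lvert\Lambda\rvert/\delta)}/\epsilon\big)$ |
| All pairs | distance kernels | $O\big(\sigma\sqrt{\log m}/\epsilon\big)$ |
| All pairs | all (worst case) | $\Theta\big(\sigma\sqrt{\log m}/\epsilon^{3/2}\big)$ |

Suppose $(\log m)/\epsilon\ge C\log(2|\Lambda|/\delta)$. Then adding Laplace noise calibrated to (1) to $v_V$ is more accurate than Theorem 4 allows. On our kernel, that release therefore fails to be even $(\epsilon,\epsilon/2)$-private for a set of tables of probability more than $\epsilon_0$, although each pair fails with probability at most $\delta$. The algorithms of Kusner et al. add further noise for optimization error, and this remark concerns only the calibration (1).

## 7 Related work

The model and the pairwise bound are due to Kusner et al. (2015). Other work on private tuning obtains privacy from stability (Chaudhuri and Vinterbo, 2013), from private candidates (Liu and Talwar, 2019), or from clipping per-record gradients (Sopa et al., 2025). We know of no earlier study of what correlation between neighboring datasets alone permits under Definition 1.

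Algorithm 1 combines known ideas. These are the exponential mechanism (McSherry and Talwar, 2007), the discounting and heavy tails of smooth sensitivity (Nissim et al., 2007), sensitivity to deletions (Raskhodnikova and Smith, 2016), and extension by a minimum over datasets (Borgs et al., 2018).

Existing general tools, combined with the counting in Lemma 2, already reach the exponent $3/2$ with extra factors. Smooth sensitivity gives $\log(m|\mathcal X|)$ in place of $\log m$. The black-box wrappers of Linder et al. (2025) avoid $|\mathcal X|$ and read only subsets of the input. They lose a factor $\sqrt{\log(1/\delta)}$ or, for pure privacy, a power of the logarithm of the range size. Theorem 2 removes these factors, and Theorem 4 shows that no method can improve the remaining rate. Those tools come with lower bounds of order $1/\epsilon$ on error, and with lower bounds on locality and queries, which do not constrain mechanisms that know the table.

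The closest relative of Definition 2 is Lemma 4.1 of Pellegrino and Teixeira (2026), from work on Lipschitz summing maps. It lifts finite lattice metrics exactly to weighted Hamming cubes, using the coset matchings of Khot and Naor (2006); see also Bourgain (1986). Its statement does not bound the number of coordinates. Our rates depend on the quantitative relation between $n$, $t$ and $m$ in Lemmas 3 and 5.

The edge sets in Lemma 3 form the mod-2 homology cover used by Arzhantseva, Guentner and Špakula (2012). The local lemma is applied to paths as in Alon et al. (2002). Lemma 5 borrows from packed secret sharing (Franklin and Yung, 1992) and from multiplicity arguments for subspace designs (Guruswami and Kopparty, 2016). Summing (5) is a packing argument in the style of Hardt and Talwar (2010).

## 8 Conclusion

Correlation between neighboring datasets suffices for accurate release under standard differential privacy, with the GP assumption needed only for accuracy. The optimal dependence on $\epsilon$ is then $\epsilon^{-3/2}$. Recovering $1/\epsilon$ requires knowing more about the kernel than its value on neighbors.

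Three questions remain. Algorithm 1 reads the whole table, and efficient mechanisms for natural kernels would be valuable. Our regret bound is shown to be sharp only at the threshold of Theorem 3, and may be improvable below it. Finally, we do not know whether one-bit records force the exact rate $\sqrt{\log m}/\epsilon^{3/2}$.
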